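\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\newcommand{\C}{\mathcal{C}}
\newcommand{\dir}[1]{\mathsf{#1}}
\newcommand{\chk}[1]{\lceil #1\rceil}
\newcommand{\lend}{{\vdash}}
\newcommand{\rend}{{\dashv}}
\newcommand{\yes}{\mathit{yes}}
\newcommand{\eqT}{\leftrightarrow^*}

\title{Productive Programs with Two Body Atoms\\ and No Computable Answer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Co-inductive structural resolution is sound for the greatest complete Herbrand model. We show that no sound extension of it that returns computable trees can always find an answer when one exists. A single instance of the clause defining infinite binary trees, with one repeated variable in its head, can have a non-empty greatest model that contains no computable atom. So can two instances of the clause defining streams, each with one repeated variable. In fact, programs of either kind realise the Medvedev degree of every $\Pi^0_1$ class, and their productivity is undecidable. For instances of these two clauses the threshold is exact: with one body atom in total, or with no repeated variable, loop detection answers the most general goal whenever the model is non-empty.
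\end{abstract}

\section{Introduction}

Co-inductive logic programming gives finite answers to goals whose derivations are infinite. Its basic tool is loop detection \cite{Simon}, which closes a goal by unifying it with an ancestor. Li \cite{Li} combined this tool with structural resolution, and proved that the combination, called co-S-resolution, is sound for the greatest complete Herbrand model. He proposed it as a step towards algorithms for productivity, first with loop detection and later with stronger co-inductive rules.

It is known that soundness cannot be upgraded to completeness, because no procedure proves every true atom \cite{AD}. One can ask for much less. Suppose that a program is small and well behaved, and that the goal $\gets p(X)$ has a productive derivation. Can we return \emph{at least one} answer? Loop detection returns only rational trees, but later calculi also describe irrational ones \cite{BKL}, so a richer language of answers might seem to be enough.

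We show that it is not, even when every clause is a substitution instance of one of the textbook definitions
\[
p(n(V,X_1,X_2))\gets p(X_1),p(X_2)
\qquad\text{and}\qquad
p([V|X_1])\gets p(X_1).
\]
Such programs have no existential variables, and their rewriting terminates on finite goals. Our main result (Theorem~\ref{thm:main}) is that finding an atom in their greatest model can be exactly as hard as finding a member of any prescribed $\Pi^0_1$ class. It is enough to use \emph{one} instance of the first clause, or \emph{two} instances of the second, with \emph{one} repeated variable in each head. In particular, the model may be non-empty while none of its atoms is computable.

The result is tight in three respects. No logic program has a harder model. No program with fewer than two body atoms behaves in this way. Neither does a set of instances of one of the above clauses whose heads have no repeated variable. For the same two kinds of program we also show that success of co-S-resolution is recursively inseparable from emptiness of the model (Theorem~\ref{thm:insep}).

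Section~\ref{sec:prelim} fixes terminology. Section~\ref{sec:limit} gives the upper bounds, states the two theorems, and proves them first for trees and then for streams. Section~\ref{sec:related} compares them with earlier work and identifies the ideas that we borrow.

\section{Preliminaries}\label{sec:prelim}

Signatures are finite and contain the constants $0$ and $1$. Terms may be infinite, while clauses and programs are finite. A term is \emph{rational} if it has finitely many distinct subterms, and \emph{linear} if no variable is repeated in it. Each ``$\_$'' stands for a new variable. Derivations use most general unifiers over rational trees \cite{Courcelle}. The greatest complete Herbrand model $M(P)$ is the largest set $I$ of ground atoms such that every member of $I$ is the head of a ground instance of a clause of $P$ whose body lies in $I$.

\begin{defn}[Co-S-Resolution \cite{Li}]
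A goal is a list of rational atoms, each carrying a set of ancestors that is initially empty. A step selects an atom $A$ and does one of the following.
\begin{enumerate}
\item (Rewriting Reduction) If $A=H\theta$ for a renamed clause $H\gets B_1,\dots,B_m$, it replaces $A$ by $B_1\theta,\dots,B_m\theta$. Their ancestors are $A$ and the ancestors of $A$.
\item (Substitution Reduction) If $A$ unifies with a renamed head but is not an instance of it, it applies the unifier to the goal. This rule is never used twice in succession.
\item (Loop Detection) If $A$ unifies with one of its ancestors, it removes $A$ and applies the unifier to the goal.
\end{enumerate}
A \emph{co-S-refutation} is a derivation that ends in the empty goal. An \emph{S-derivation} uses only rules 1 and 2.
\end{defn}

Li's soundness theorem \cite[Thm.~2]{Li} states that if $G$ has a co-S-refutation with computed substitution $\sigma$, then the ground instances of the atoms of $G\sigma$ belong to $M(P)$.

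\begin{defn}[Pattern Program]
A \emph{tree program} is a finite set of instances of the first clause displayed in the introduction. A \emph{stream program} is a finite set of instances of the second. Both are called \emph{pattern programs}. The argument of a head is the \emph{pattern} of the clause, and it determines the clause. The \emph{spine} of a term $t$ is the least set that contains $t$ and is closed under passing from $n(v,t_1,t_2)$ to $t_1$ and $t_2$ (for streams, from $[v|t_1]$ to $t_1$).
\end{defn}

For a pattern program, the definition of $M(P)$ gives
\begin{equation}\label{eq:spine}
p(t)\in M(P)\iff\text{every term in the spine of $t$ is an instance of a pattern of $P$.}
\end{equation}
Every body argument is a proper subterm of the pattern, so these programs are observationally productive in the sense used in \cite{Li}. We call the goal $\gets p(X)$ \emph{productive} if it has an infinite S-derivation in which every atom is eventually rewritten. Such a derivation builds the whole infinite tree or stream skeleton in $X$.

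\begin{defn}[Medvedev Equivalence]
A \emph{$\Pi^0_1$ class} is the complement in $\{0,1\}^{\mathbb N}$ of a computably enumerable union of cylinders $[\tau]=\{x\mid\tau\text{ is a prefix of }x\}$. A set $\mathcal A$ is \emph{Medvedev reducible} to a set $\mathcal B$ if one algorithm, given any member of $\mathcal B$ as an oracle, computes a member of $\mathcal A$. We write $\mathcal A\equiv\mathcal B$ if each is reducible to the other.
\end{defn}

Here a term or an atom is identified with the function that returns its symbol at each position, suitably coded in bits. We use the standard fact that some non-empty $\Pi^0_1$ class has no computable member and has every non-empty $\Pi^0_1$ class reducible to it. The class of complete consistent extensions of Peano arithmetic is an example \cite{SimpsonSurvey}.

\section{The Limit of Loop Detection}\label{sec:limit}

\subsection{Upper Bounds}

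We first translate the operational questions into questions about the model.

\begin{lem}[Answers]\label{lem:answers}
Let $P$ be a pattern program.
\begin{enumerate}[a)]
\item If $M(P)$ contains a rational atom, then $\gets p(X)$ has a co-S-refutation. Otherwise no non-empty goal has one.
\item The goal $\gets p(X)$ is productive if and only if $M(P)\neq\emptyset$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $p(t)\in M(P)$. We derive from $\gets p(X)$ while maintaining a ground substitution $\gamma$, initially $\{X/t\}$, that sends the argument of every atom and ancestor into the spine of $t$. If $A$ is selected, then $A\gamma$ is an instance of some head by \eqref{eq:spine}. So $A$ can be rewritten with that clause, after at most one substitution reduction. Since $\gamma$, extended to the variables of the clause, factors through the most general unifier, we can update it without changing the ground image of any atom. Breadth-first selection gives a productive derivation. If $t$ is rational, we instead use loop detection whenever $A\gamma=B\gamma$ for an ancestor $B$ of $A$. Chains of ancestors are then no longer than the size of the spine, so we reach the empty goal.

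Conversely, a co-S-refutation of a non-empty goal gives a rational atom of $M(P)$ by soundness, once the remaining variables are replaced by $0$. In a productive derivation, the sets of ground instances of the successive values of $X$ are non-empty, compact and nested. Any term $t$ in their intersection satisfies the right side of \eqref{eq:spine}.
\end{proof}

\begin{prop}\label{prop:upper}
Let $P$ be a logic program with $M(P)\ne\emptyset$.
\begin{enumerate}[a)]
\item $M(P)$ is a $\Pi^0_1$ class.
\item If $P$ has at most one body atom in total, then $M(P)$ contains a rational atom.
\item If $P$ is a pattern program with linear heads, then $M(P)$ contains a rational atom.
\end{enumerate}
Hence, for a pattern program satisfying b) or c), the goal $\gets p(X)$ has a co-S-refutation.
\end{prop}
\begin{proof}
a) $M(P)$ is the intersection of the finite downward iterates of the immediate consequence operator on the complete Herbrand base \cite[Sec.~26]{Lloyd}. The $k$-th iterate consists of the ground instances of finitely many rational atoms, computed by unfolding $P$ to depth $k$. Being an instance of a given rational atom is a $\Pi^0_1$ condition.

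b) This is clear if $P$ contains a fact. Otherwise $P$ is one clause $H\gets B$, and there are ground substitutions $\gamma_0,\gamma_1,\dots$ with $B\gamma_i=H\gamma_{i+1}$. On $H$, $B$ and their subterms, put $u\approx v$ if there is an integer $d$ such that $u\gamma_i=v\gamma_{i+d}$ for all large $i$. This is an equivalence, and $H\approx B$. Equivalent non-variable terms have the same root symbol and equivalent arguments. So the classes form a finite term graph, in which we label by $0$ the classes containing only variables. Unfolding it gives a rational ground substitution $\theta$ with $H\theta=B\theta$, and then $H\theta\in M(P)$.

c) We treat trees; streams are similar. Let $p(t)\in M(P)$, and let $d$ exceed the depth of every pattern. Call two terms \emph{$e$-equal} if they agree at all positions of length less than $e$. The spine of $t$ has finitely many classes under $d$-equality. For each class $c$, choose a member $n(v,t_1,t_2)$ and a finite ground term $v'$ that is $d$-equal to $v$. Write the equation $u_c=n(v',u_{c_1},u_{c_2})$, where $c_i$ is the class of $t_i$. These equations define rational terms. By induction on $e\le d$, the term $u_c$ is $e$-equal to the members of $c$. By linearity it is an instance of the same patterns as they are, so $p(u_c)\in M(P)$.
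\end{proof}

\subsection{Lower Bounds}

Loop detection can already fail on every goal when one variable occurs twice. We describe an infinite binary tree of $n$-nodes by its \emph{labelling} $\lambda$, which maps a path $w\in\{\dir l,\dir r\}^*$ to the first argument of the node at $w$.

\begin{exmp}
Consider the tree clause with pattern
\[
n\Big(\_,\ n\big(\_,\ n(\_,\_,n(0,\_,\_)),\ n(\_,\,n(\_,\_,n(1,\_,\_)),\,X)\big),\ X\Big).
\]
By \eqref{eq:spine}, its model consists of the trees that satisfy, for all $w$ and $v$,
\[
\lambda(w\,\dir{lrr}\,v)=\lambda(w\,\dir r\,v),\qquad \lambda(w\,\dir{llr})=0,\qquad \lambda(w\,\dir{lrlr})=1.
\]
The string rule $\dir{lrr}\to\dir r$ terminates and has no overlaps, so normal forms are unique. Appending $\dir{llr}$ or $\dir{lrlr}$ to a normal word leaves it normal. We obtain a solution by labelling $w$ with $0$ if its normal form ends in $\dir{llr}$, and with $1$ otherwise.

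Suppose that a solution $t$ has a finite spine $Q$. Write $q\cdot w$ for the subtree of $q$ at $w$. Then $Q\cdot\dir r=Q\cdot\dir{lrr}\subseteq(Q\cdot\dir r)\cdot\dir r$, so $\dir r$ permutes $Q\cdot\dir r$. From $(t\cdot\dir{llrlr})\cdot\dir r=(t\cdot\dir{llr})\cdot\dir r$ we get $t\cdot\dir{llrlr}=t\cdot\dir{llr}$. But these two nodes are labelled $1$ and $0$. By Lemma~\ref{lem:answers}, $\gets p(X)$ is productive and no non-empty goal has a co-S-refutation.
\end{exmp}

This example still has a computable answer. Our main result removes that possibility.

\begin{thm}[Universality]\label{thm:main}
For every $\Pi^0_1$ class $\C$ there is a program $P$ with $M(P)\equiv\C$ of each of the following kinds:
\begin{enumerate}[a)]
\item a tree program with one clause, whose head has one repeated variable;
\item a stream program with two clauses, each of whose heads has one repeated variable.
\end{enumerate}
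\end{thm}

The size of the heads, and the number of occurrences of the repeated variable, may depend on $\C$.

\begin{thm}[Inseparability]\label{thm:insep}
For each of the kinds a) and b), no decidable set contains all programs of that kind for which $\gets p(X)$ has a co-S-refutation and none for which $M(P)$ is empty.
\end{thm}

\begin{cor}\label{cor}
The following hold for each of the kinds a) and b).
\begin{enumerate}
\item There is a program $P$ for which $\gets p(X)$ is productive and $M(P)$ contains no computable atom. Every non-empty greatest model of a logic program is Medvedev reducible to $M(P)$.
\item For this $P$, a sound procedure whose answers are computable atoms, with or without variables, answers no non-empty goal.
\item Productivity and co-S-refutability of $\gets p(X)$ are undecidable, and the length of a shortest refutation has no computable bound in the size of the program.
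\end{enumerate}
\end{cor}
\begin{proof}
For 1, apply Theorem~\ref{thm:main} to the class recalled at the end of Section~\ref{sec:prelim}, and use Lemma~\ref{lem:answers} and Proposition~\ref{prop:upper}a. For 2, replacing all variables of a computable answer by $0$ would give a computable atom of $M(P)$. For 3, both properties separate the two sets in Theorem~\ref{thm:insep}, and a computable bound would decide refutability by exhaustive search.
\end{proof}

\begin{rmk}
A single clause offers no choice, so its breadth-first S-derivation is computable. This does not contradict the corollary. The derivation lists bindings, but it does not tell us whether a variable that is still free will be bound later.
\end{rmk}

\subsection{Proof for One Tree Clause}

A \emph{Thue system} $T$ over a finite alphabet $\Gamma$ is a finite set of rules $x\to y$ between non-empty words. We write $\eqT$ for the congruence on $\Gamma^*$ that it generates.

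\begin{defn}[Separator]
For distinct words $\alpha,\beta$, let $\mathrm{Sep}(T,\alpha,\beta)$ be the set of languages $L\subseteq\Gamma^*$ that are unions of $\eqT$-classes and satisfy $\alpha\in L$ and $\beta\notin L$.
\end{defn}

The proof uses two lemmas. A single clause can impose equations, but it cannot choose between the branches that lead to members of $\C$. The first lemma shows that equations are enough. The second expresses all of them with one variable.

\begin{lem}[Choice by Equations]\label{lem:sep}
For every $\Pi^0_1$ class $\C$ there are $T,\alpha,\beta$ with $\mathrm{Sep}(T,\alpha,\beta)\equiv\C$.
\end{lem}
\begin{proof}
Let $C_s$ be the complement of the cylinders removed during the first $s$ steps of the enumeration that defines $\C$. These sets are clopen and decreasing, with intersection $\C$. Give each pair of a clopen set $U$ and a number $s$ a single code $\langle U,s\rangle$, in a primitive recursive way. Read any other number as $\langle\emptyset,0\rangle$. Write $U_m$ for the set coded in $m$. The function
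\[
F(\langle U,s\rangle)=\langle U\cap C_s,\ s+1\rangle
\]
is primitive recursive, and $U_m\cap\C=U_{F(m)}\cap\C$.

\emph{The machine.} Every primitive recursive function is computed by a LOOP program \cite{MR}. Giving each loop a private counter, we can write such a program with increments, sequencing, and loops ``while $r_j>0$, decrement $r_j$ and do $Q$'', where $Q$ does not mention $r_j$. Clearing and copying registers can be written in this form too. By structural induction, such a program reaches its end from \emph{any} instruction and \emph{any} register contents.

Consider the counter machine whose first instruction $q_0$ increments $r_2$. It then clears all registers except $r_1$, replaces $r_1$ by $F(r_1)$, clears the other registers again, and returns to $q_0$. Call the state with instruction $q_0$ and registers $(m,0,\dots,0)$ \emph{checkpoint $m$}. Every state leads to a checkpoint within two rounds, and the checkpoint after $m$ is $F(m)$.

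\emph{The Thue system.} The alphabet has end markers $\lend,\rend$, a letter $a_j$ for each register, and letters $q,\bar q$ for each instruction. If $q$ increments $r_j$ and goes to $q'$, take the rule $q\to\bar q'a_j$. If $q$ decrements a positive $r_j$ and goes to $q'$, or goes to $q''$ when $r_j=0$, take
\[
qa_i\to a_iq\quad(i\neq j),\qquad qa_j\to\bar q',\qquad q\rend\to\bar q''\rend .
\]
For all $q$ and $i$, also take $a_i\bar q\to\bar qa_i$ and $\lend\bar q\to\lend q$.

A \emph{configuration} is a word $\lend uqv\rend$ or $\lend u\bar qv\rend$, where $u,v$ consist of letters $a_i$. The set of configurations is closed under the rules in both directions, and each configuration has exactly one forward step. Every configuration reaches one of the form $\lend qv\rend$. From there the rules simulate the machine, with $r_j$ the number of letters $a_j$. So every configuration reaches a word $\chk m=\lend q_0a_1^m\rend$, and the next such word after $\chk m$ is $\chk{F(m)}$. Put
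\[
\alpha=\chk{\langle\{0,1\}^{\mathbb N},0\rangle},\qquad\beta=\chk{\langle\emptyset,0\rangle}.
\]

\emph{From a member to a separator.} Given $x\in\C$, let $L$ consist of the configurations $w$ such that $x\in U_m$, where $\chk m$ is the first checkpoint word reached from $w$ in zero or more steps. This language is uniformly computable from $x$. Membership is unchanged by a step, because $U_m\cap\C=U_{F(m)}\cap\C$. Also $\alpha\in L$ and $\beta\notin L$.

\emph{From a separator to a member.} Given a separator $L$, let $f(U)$ be $1$ if $\chk{\langle U,0\rangle}\in L$ and $0$ otherwise. If $U\cap\C=V\cap\C$, then $U\cap C_s=V\cap C_s$ for some $s$, by compactness. The words for $U$ and $V$ then both rewrite to $\chk{\langle U\cap C_s,s+1\rangle}$. Hence
\begin{equation}\label{eq:inv}
U\cap\C=V\cap\C\ \Longrightarrow\ f(U)=f(V).
\end{equation}
We now run a binary search. It maintains a clopen set $U$ and a word $\tau$ with $f(U)\ne f(U\cup[\tau])$, starting from the empty set and the empty word. If $f(U)\ne f(U\cup[\tau0])$, it continues with $(U,\tau0)$. Otherwise it continues with $(U\cup[\tau0],\tau1)$. By \eqref{eq:inv}, every cylinder $[\tau]$ so obtained meets $\C$. Since $\C$ is closed, the search computes a member of $\C$.
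\end{proof}

\begin{lem}[One Variable]\label{lem:onevar}
From $T$ and distinct words $\alpha,\beta$ one can construct a program $P$ of kind a) with $M(P)\equiv\mathrm{Sep}(T,\alpha,\beta)$. If some separator is a regular language, then $M(P)$ contains a rational atom.
\end{lem}
\begin{proof}
Add to $T$ the trivial rules $a\to a$ for $a\in\Gamma$. Regard each rule $e=(x_e\to y_e)$ as a new letter, and take two further letters $z$ and $\#$. Call $z$ and the letters $e$ \emph{markers}. Let
\[
W=\{z\}\cup\{x_ee,\ ey_e\mid e\in T\}.
\]
Each word of $W$ has exactly one marker, and none is a proper prefix of another. For $g,h,g',h'\in\Gamma^*$ and $u,u'\in W$ we have
\begin{equation}\label{eq:marker}
guh=g'u'h'\ \Longrightarrow\ gh\eqT g'h'.
\end{equation}
Indeed, the markers on the two sides coincide. Up to symmetry, the only non-trivial case is $u=x_ee$ and $u'=ey_e$. There $gh=gy_eh'$ and $g'h'=gx_eh'$.

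Number all the letters $1,\dots,k$, and code letter $j$ by the path $\varphi(j)=\dir{ll}\,\dir r^j\,\dir l\,\dir r^{k+1-j}$. The codes have equal length, end in $\dir r$, and contain $\dir{ll}$ only at the start. So two occurrences of codes in any path either coincide or are disjoint. Extend $\varphi$ to words.

The pattern of $P$ is the smallest tree of $n$-nodes that has the subterm $X$ at each path in $\varphi(W)$, the label $1$ at $\varphi(\#z\alpha)$, and the label $0$ at $\varphi(\#z\beta)$. All other labels and leaves are new variables. It exists because no path in $\varphi(W)$ is a prefix of any other of these paths. By \eqref{eq:spine}, $M(P)$ consists of the trees whose labelling satisfies
\begin{equation}\label{eq:lab}
\lambda(w\varphi(u)v)=\lambda(w\varphi(u')v),\qquad
\lambda(w\varphi(\#z\alpha))=1,\qquad
\lambda(w\varphi(\#z\beta))=0
\end{equation}
for all paths $w,v$ and all $u,u'\in W$.

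Given such a $\lambda$, let $L=\{g\in\Gamma^*\mid\lambda(\varphi(\#zg))=1\}$. Let $\approx$ be the congruence that identifies all words of $W$. Then $\lambda\circ\varphi$ is constant on $\approx$-classes, and
\[
x_ez\approx x_eey_e\approx zy_e .
\]
In particular $z$ commutes with every letter of $\Gamma$, by the trivial rules. Therefore $zgx_eh\approx zgy_eh$ for all $g,h\in\Gamma^*$, and $L$ is a separator.

Conversely, given a separator $L$, let $K=\{guh\mid g,h\in\Gamma^*,\ u\in W,\ gh\in L\}$. Put $\lambda(w)=1$ if $w$ ends in $\varphi(\#y)$ for some $y\in K$, and $\lambda(w)=0$ otherwise. A path has at most one suffix $\varphi(\#y)$ with $y$ free of $\#$. Since $z\alpha\in K$ and $z\beta\notin K$, the last two conditions of \eqref{eq:lab} hold.

For the first condition, suppose that $w\varphi(u)v$ ends in $\varphi(\#y)$ with $y\in K$. The displayed occurrence of $\varphi(u)$ is disjoint from that of $\varphi(\#)$. If it lies to the left, replacing $u$ by $u'$ leaves the suffix intact. If it lies to the right, it is aligned with the codes in $\varphi(y)$. Then $y=guh$, and $g,h\in\Gamma^*$ because $y$ has only one marker. By \eqref{eq:marker} we have $gh\in L$, so $gu'h\in K$. In both cases $\lambda(w\varphi(u')v)=1$, and the condition follows by symmetry.

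Both translations are uniformly computable. If $L$ is regular, then so are $K$ and $\lambda^{-1}(1)$, and the tree is rational.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:insep} for kind a)]
Theorem~\ref{thm:main} follows from Lemmas~\ref{lem:sep} and~\ref{lem:onevar}. For Theorem~\ref{thm:insep} we use Gurevich's theorem \cite{Gurevich,GL}: the triples $(T,\alpha,\beta)$ with $\alpha\eqT\beta$ are recursively inseparable from those for which $\alpha$ and $\beta$ have different images in some finite semigroup satisfying $T$. Triples in which $\alpha$ and $\beta$ are the same word can be discarded. In the first case there is no separator, so the program of Lemma~\ref{lem:onevar} has an empty model. In the second, the words with the same image as $\alpha$ form a regular separator, and Lemma~\ref{lem:answers} gives a co-S-refutation.
\end{proof}

\subsection{Proof for Two Stream Clauses}

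A stream clause has only one call, so it cannot start a new computation beside the current one. Moreover, we must control \emph{every} atom of the model, including those that code no sensible state. We first build rules that test a machine from any starting state. We then compress arbitrary rules into two clauses, through an intermediate notion called a coupling.

\begin{defn}[Run, Machine]
A \emph{rule} is a pair $v\to v'$ of finite terms. A \emph{run} of a finite set of rules is an infinite sequence of ground terms, together with a rule for each consecutive pair, such that the pair is an instance of the rule.

A \emph{machine} is a finite set of rules $c\to c'$ in which every variable of $c'$ occurs in $c$, and whose left sides are linear, pairwise non-unifiable, and do not match the constant $\yes$. Its computation on a ground term $o$ is the maximal sequence of steps $c_0\to c_1\to\cdots$ from $c_0=\mathit{start}(o)$. The machine \emph{accepts} $o$ if this sequence ends in $\yes$, \emph{rejects} $o$ if it ends elsewhere, and \emph{diverges} otherwise.
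\end{defn}

A deterministic counter machine that reads bits from $o=f_{b_0}(f_{b_1}(\cdots))$ is a machine in this sense. We write $k$ for the numeral $s^k(0)$; in the next lemma, $1$ also means $s(0)$.

\begin{lem}[Arbitrary Start]\label{lem:start}
From a machine one can construct a finite set of rules, with both sides of the form $\mathit{st}(O,\cdot,\cdot)$ for a variable $O$, such that:
\begin{enumerate}[(i)]
\item if the machine rejects $o$, no run has first argument $o$;
\item if it diverges on $o$, such a run is uniformly computable from $o$;
\item if it accepts a finite $o$, there is a periodic run of finite terms.
\end{enumerate}
\end{lem}
\begin{proof}
Write $\langle I;S\rangle$ for $\mathit{st}(O,I,S)$. We call $I$ the \emph{counter}, and $S$ is a stack of triples. In the following rules, $c_0$ is $\mathit{start}(O)$ and $c\to c'$ ranges over the machine's rules, renamed apart from the other variables.
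\begin{align*}
\langle 0;\ (C,0,G)::S\rangle&\to\langle s(G);\ S\rangle\tag{R1}\\
\langle 0;\ (c,s(N),G)::S\rangle&\to\langle 1;\ (c',N,G)::S\rangle\tag{R2}\\
\langle s(I);\ (C,0,G)::S\rangle&\to\langle 0;\ (c_0,I,s(G))::S\rangle\tag{R3}\\
\langle s(I);\ (c,s(N),G)::S\rangle&\to\langle 0;\ (c_0,I,1)::(c',N,G)::S\rangle\tag{R4}\\
\langle I;\ (\yes,N,G)::S\rangle&\to\langle 0;\ (c_0,I,0)::S\rangle\tag{R5}
\end{align*}
For intuition, read $I$ as $I$ digits one, and each triple as $N+1$ digits zero followed by $G$ digits one. Then R1--R4 increment a binary number whose least significant digit comes first.

Fix $o$, and suppose that $c_0,\dots,c_k$ exist. We claim that, for all ground terms $u,g,S$, rules R1--R4 give
\begin{align}
\langle0;\ (c_0,s^k(u),g)::S\rangle&\to^*\langle k;\ (c_k,u,g)::S\rangle,\label{eq:a}\\
\langle0;\ (c_0,k,g)::S\rangle&\to^*\langle s^{k+1}(g);\ S\rangle,\label{eq:b}
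\end{align}
and that every step starts from a state whose top triple holds one of $c_0,\dots,c_k$.

For $k=0$, \eqref{eq:a} is trivial and \eqref{eq:b} is R1. For $k\ge1$, induction leads from the left side of \eqref{eq:a} to $\langle k-1;(c_{k-1},s(u),g)::S\rangle$. If $k=1$, R2 completes \eqref{eq:a}. Otherwise R4 gives $\langle0;(c_0,k-2,1)::(c_k,u,g)::S\rangle$, and \eqref{eq:b} for $k-2$ completes it. For \eqref{eq:b}, use \eqref{eq:a} with $u=0$, then R3 to reach $\langle0;(c_0,k-1,s(g))::S\rangle$, and then \eqref{eq:b} for $k-1$. This proves the claim.

(i) Suppose that the computation ends at $c_m\neq\yes$, and that a run exists. Rules R1--R4 are deterministic and no $c_j$ is $\yes$, so the steps in \eqref{eq:a} and \eqref{eq:b} are forced. Consider a state $\langle0;(c_0,u_0,g)::S\rangle$ of the run. Write $u_0=s^k(u)$ with $k\le m$ as large as possible. By \eqref{eq:a} the run reaches $\langle k;(c_k,u,g)::S\rangle$, where no rule applies unless $u=0$. So $u_0$ is a numeral $k\le m$, and by \eqref{eq:b} the counter later becomes $s^{k+1}(g)$.

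Let the \emph{height} of a state be the number of leading symbols $s$ in its counter. Take any state of the run. If R1 or R2 is applied, its height is $0$ and the next height is positive. If R3 or R4 is applied, the previous paragraph shows that its height is $k+1\le m+1$, and that a later height is at least $k+2$. If R5 is applied, its height is $k\le m$ and a later height is $k+1$. So the heights are bounded, yet each is exceeded later. This is a contradiction.

(ii) Start from $\langle0;(c_0,s(s(\cdots)),0)::0\rangle$. By \eqref{eq:a}, rules R1--R4 pass through every finite counter value, so they never stop. Their left sides are linear, so each step is found by inspecting finitely many symbols.

(iii) If $c_k=\yes$, then \eqref{eq:a} followed by R5 leads from $\langle0;(c_0,k,0)::0\rangle$ back to itself.
\end{proof}

\begin{defn}[Track, Coupling]
A \emph{track} is a sequence $(b_t,x_t)_{t\ge0}$ of bits and ground terms. A \emph{coupling} is a tuple $(b,b',d,u,u')$ of two bits, a distance $d\geq1$, and two finite linear terms. Write $u[x]$ for $u$ with the distinguished variable $X$, if present, replaced by $x$. A track \emph{obeys} the coupling if $u[x_t]$ and $u'[x_{t+d}]$ have a common ground instance whenever $b_t=b$ and $b_{t+d}=b'$.
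\end{defn}

\begin{lem}[Two Clauses]\label{lem:two}
From finitely many couplings one can construct a stream program $P$ with two clauses, whose heads repeat only $X$, such that $M(P)$ is Medvedev equivalent to the set of tracks obeying all the couplings. If one such track is eventually periodic and has rational terms, then $M(P)$ contains a rational atom.
\end{lem}
\begin{proof}
A stream element is a term $e(\cdot,\dots,\cdot)$ whose arguments are a bit, a value, and one \emph{register} for each coupling. Let $D$ be the largest distance. For each $a\in\{0,1\}$ we form a pattern $[e_0,\dots,e_D|\_\,]$ as follows. In $e_0$, the bit is $a$ and the value is $X$. For each coupling $(b,b',d,u,u')$, put $u$ in its register of $e_d$ if $a=b$, and put $u'$ in its register of $e_0$ if $a=b'$. All other arguments are new variables, and all variables other than $X$ are renamed apart.

By \eqref{eq:spine}, a stream of such elements is in the model exactly when its bits and values form a track and its registers satisfy the following condition. The register of $(b,b',d,u,u')$ in element $t$ is an instance of $u[x_{t-d}]$ if $t\ge d$ and $b_{t-d}=b$, and is an instance of $u'[x_t]$ if $b_t=b'$.

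So the track of such a stream obeys the couplings. Conversely, given an obeying track, fill each register by superimposing the at most two linear terms required of it, with $0$ in the places that remain free. This is computable from the track. It yields a rational stream when the track is eventually periodic with rational terms.
\end{proof}

\begin{lem}[Rules by Couplings]\label{lem:rules}
From a finite non-empty set of rules, each side of which contains a variable, one can construct finitely many couplings whose obeying tracks are Medvedev equivalent to the runs. A periodic run of finite terms gives an eventually periodic obeying track with rational terms.
\end{lem}
\begin{proof}
Terms at times with bit $1$ will carry the run, and terms at times with bit $0$ will control the sequence of bits.

Rename the rules apart, and list their variables as $Y_1,\dots,Y_N$. Put $\ell=14N$ and $h_i=4N+2i$. The \emph{block} of a rule is the binary word of length $\ell$ that has $1$ exactly at offsets $0$ and $1$, and at the offsets $h_i$ of the rule's variables. A \emph{legal} word is an infinite concatenation of blocks. In a legal word, $11$ occurs exactly at the starts of blocks.

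\emph{Data couplings.} For an occurrence of $Y_i$ in a side $v$ of a rule, let $\hat v$ be $v$ with that occurrence replaced by $X$ and all other variable occurrences replaced by new variables. For each such occurrence take
\[
(1,1,h_i,X,\hat v)\ \text{ if $v$ is the left side},\qquad
(1,1,\ell-h_i,\hat v,X)\ \text{ if $v$ is the right side}.
\]
In an obeying track they have the following effect.
\begin{quote}
(D) If $b_t=b_{t+\ell}=1$, and $b_{t+h_i}=1$ for all variables $Y_i$ of a rule, then $x_t\to x_{t+\ell}$ is the instance of that rule under $Y_i\mapsto x_{t+h_i}$.
\end{quote}

\emph{Control couplings.} Consider triples $(b,b',Z)$ of two bits and a non-empty set $Z=\{z_1<\dots<z_r\}\subseteq\{2,\dots,\ell+1\}$. Such a triple \emph{occurs at $t$} if $b_t=b$, $b_{t+1}=b'$, and $b_{t+z}=0$ for all $z\in Z$. Call it a \emph{ban} if it occurs in no legal word.

Take a symbol $g$ whose arguments are $\ell$ \emph{children} and one \emph{flag} for each ban. For $1\le d\le\ell$, take the coupling $(0,0,d,X,g(\_,\dots,X,\dots,\_))$, with $X$ as child $d$. For each ban $(b,b',Z)$, take
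\[
(b,0,z_1,\pi,X)\qquad\text{and}\qquad(b',0,z_r-1,\pi',X).
\]
Here $\pi$ is the most general term in which following children $z_2-z_1,\dots,z_r-z_{r-1}$ through $g$-nodes leads to a $g$-node whose flag for this ban is $0$. The term $\pi'$ is the most general $g$-node whose flag for this ban is $1$. Neither contains $X$.

\emph{From a track to a run.} If a ban occurred at $t$ in an obeying track, the indicated children would lead from $x_{t+z_1}$ to $x_{t+z_r}$, whose flag would be both $0$ and $1$. So no ban occurs.

It follows that for every $t$, some factor $w_0\cdots w_{\ell+1}$ of a legal word satisfies $w_0w_1=b_tb_{t+1}$ and $w_z\le b_{t+z}$ for all $z$. To see this, let $Z$ be the set of $z\in\{2,\dots,\ell+1\}$ with $b_{t+z}=0$. If $Z\neq\emptyset$, use that $(b_t,b_{t+1},Z)$ is not a ban. If $Z=\emptyset$, use that all four pairs of bits occur in legal words.

Every such factor contains $11$, so we can find $t_0$ with $b_{t_0}b_{t_0+1}=11$. Whenever $b_tb_{t+1}=11$, the factor is a block followed by $11$. Then (D) applies to a rule that we can find from the bits, and $b_{t+\ell}b_{t+\ell+1}=11$. Thus $x_{t_0},x_{t_0+\ell},x_{t_0+2\ell},\dots$ is a run, computable from the track.

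\emph{From a run to a track.} Concatenate the blocks of the rules used. In each block, put the current term of the run at offset $0$, the constant $0$ at offset $1$, and the value of each variable $Y_i$ of the rule at offset $h_i$.

Modulo $\ell$, an even distance between two bits $1$ either lies strictly between $-2N$ and $2N$, or is some $h_i\in(4N,6N]$, or is some $\ell-h_i\in[8N,10N)$. These ranges are disjoint modulo $\ell$. So distance $h_i$ arises only from the start of a block to its offset $h_i$, and distance $\ell-h_i$ only from that offset to the next start. Hence the data couplings are obeyed.

Let $J=g(J,\dots,J,0,\dots,0)$. When $b_t=0$, define $x_t$ co-recursively as a $g$-node. Its child $d$ is $x_{t+d}$ if $b_{t+d}=0$, and $J$ otherwise. Its flag for $(b,b',Z)$ is $1$ if $t\ge z_r-1$ and $b_{t-z_r+1}=b'$, and $0$ otherwise. Only the couplings containing $\pi$ need checking. Suppose that $b_t=b$ and $b_{t+z_1}=0$. The path from $x_{t+z_1}$ either enters $J$, where all flags are $0$, or reaches $x_{t+z_r}$ with $b_{t+z}=0$ for all $z\in Z$. In the latter case $b_{t+1}\ne b'$, because the word is legal, so the flag is again $0$.

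This track is computable from the run. If the run is periodic and its terms are finite, the track is periodic from time $\ell$ on, and its terms have only finitely many subterms altogether.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:insep} for kind b)]
Let $C_s$ be as in Lemma~\ref{lem:sep}. Take a machine that never accepts and reads the bits of $o$ one at a time. It rejects if a bit is missing, or if the cylinder of the first $s$ bits is disjoint from $C_s$. It diverges exactly on the codes of members of $\C$. By Lemma~\ref{lem:start}(i) and (ii), the runs of the resulting rules are Medvedev equivalent to $\C$. Lemmas~\ref{lem:rules} and~\ref{lem:two} then give Theorem~\ref{thm:main}.

For Theorem~\ref{thm:insep}, take disjoint, computably enumerable, recursively inseparable sets $A$ and $B$. For each $m$, build a machine that ignores $o$, accepts if $m\in A$, and rejects if $m\in B$. Let $P_m$ be the program given by the three lemmas. If $m\in B$, there is no run, so $M(P_m)=\emptyset$. If $m\in A$, there is a periodic run of finite terms. Then $M(P_m)$ contains a rational atom, and $\gets p(X)$ has a co-S-refutation by Lemma~\ref{lem:answers}.
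\end{proof}

\section{Related Work and Conclusion}\label{sec:related}

Ancona and Dovier \cite{AD} proved that the co-inductive semantics has no complete procedure. Dagnino, Ancona and Zucca \cite{DAZ} proved completeness of a co-SLD style semantics for regular proofs, and Lemma~\ref{lem:answers}a is the corresponding observation for our programs. Following \cite{Li}, Komendantskaya and Li \cite{KL} gave a semi-decision method for productivity of regular derivations. Basold, Komendantskaya and Li \cite{BKL} went beyond loop detection by using guarded fixed point terms, which denote computable trees. Corollary~\ref{cor} shows that no answer language of this sort can name even one true atom of some very small programs.

The closest results on non-computable solutions come from symbolic dynamics. Hanf and Myers \cite{HM} constructed tile sets that have only non-computable tilings, and Simpson \cite{SimpsonSFT} showed that tilings realise the Medvedev degree of every non-empty $\Pi^0_1$ class. Jeandel \cite{Jeandel} constructed a Turing machine that has infinite runs, but none from a computable configuration. Direct translations of these constructions already give logic programs with no computable atom, but they use many clauses, to choose among tiles or transitions. Theorem~\ref{thm:main} obtains every degree with the least possible number of body atoms, and with one repeated variable per head. Its part a) has no choice of clause at all; the binary search in Lemma~\ref{lem:sep} takes the place of that choice.

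Small programs were studied by Devienne et al.\ \cite{Smallest}, who showed that termination is undecidable for one binary clause and a suitably chosen non-linear goal. This is why the positive statement in Proposition~\ref{prop:upper} is confined to the most general goal. We do not claim that proposition as new. Part b) is in the spirit of Devienne's weighted graphs \cite{Devienne}, and part c) is the usual argument for shifts of finite type. Word problems have long been encoded by path equations in feature logic, by Baader et al.\ \cite{Baader} and, for rational semi-unification, by D\"orre and Rounds \cite{DR}. Our use of Gurevich's theorem follows that line, and adds the reduction to one clause and one repeated variable.

Several other ingredients are borrowed. The translation of a machine into a Thue system is Post's \cite{Post}, and machines that behave well from every state go back to Davis \cite{Davis}. Lemma~\ref{lem:start} uses Hooper's idea of restarting a computation recursively \cite{Hooper,KO}. Grouping the digits of a counter into blocks, so that an increment takes one step, is familiar from functional data structures \cite{KT}.

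We have located the point at which loop detection stops finding answers for pattern programs, and shown that at the same point every sound method with computable answers fails too. A method that only certifies productivity, without producing an answer, is not excluded by Theorem~\ref{thm:main}, although by Theorem~\ref{thm:insep} it cannot be a decision procedure. We leave open how few occurrences of the repeated variable suffice for Theorem~\ref{thm:main}, and whether one of the two stream clauses can have a linear head.

\end{document}
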